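\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\hL}{\widehat{\mathcal L}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Learning Mixtures of Experts with EM:\\ Sharp Rates without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Mixture of Experts (MoE) uses a router to assign each input to one of $k$ predictors. Fruytier, Mokhtari and Sanghavi derived convergence rates for training such a model by Expectation Maximization (EM), assuming a Pythagorean inequality along the trajectory and a convex region around the true parameter. We remove both assumptions for any number of linear experts, and we identify the rate. For almost every softmax router, EM converges from a ball whose radius depends neither on the dimension $d$ nor on the experts, which may be arbitrarily close or even equal. The error contracts at rate $1-\Omega(s^2)$, where $s$ is the \emph{largest} distance between two experts, capped at one. This rate is attained when $s$ is small, and the worst-case excess loss after $T$ steps is $\Theta(1/T)$. On $n$ samples, EM estimates all experts to the optimal accuracy $\widetilde O(\sqrt{d/n})$ at every signal-to-noise ratio. All constants are polynomial in $k$ for bounded, well-conditioned routers. We characterize exactly the routers for which the convergence guarantee holds, and we extend it to logistic experts orthogonal to the router.
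\end{abstract}

\section{Introduction}

Mixtures of Experts \cite{JJNH91,JJ94} divide a prediction task among several simple models. A router, or gate, draws an expert with probabilities that depend on the input, and that expert generates the target. The choice of expert is not observed, so the likelihood is not concave. EM \cite{DLR77} handles this by imputing the choice and then fitting the router and the experts separately.

Fruytier, Mokhtari and Sanghavi \cite{FMS24} showed that an EM step is a projected Mirror Descent step. Their convergence theorem \cite[Theorem 4.2]{FMS24} bounds the excess loss by $O(1/T)$ in an average-convex region. If the region is $\alpha$-strongly convex relative to the mirror map, the bound is $O((1-\alpha)^T)$. Both bounds also assume that every projection obeys a Pythagorean inequality. These hypotheses are left unverified for general linear experts. The size of the region and the value of $\alpha$ are not determined, and the role of the signal-to-noise ratio (SNR) is examined only for two symmetric experts.

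One might expect the answers to deteriorate as two experts approach each other, as they do for ordinary mixtures. We show that a generic router prevents this.

\medskip\noindent{\bf Main Contributions:} Let $s$ be the diameter of the set of true experts, capped at one.
\begin{itemize}
\item[1)] Theorem \ref{thm:info} determines the Fisher information up to factors that depend only on the router. It is of order $1$ in the experts and $s^2$ in the router.
\item[2)] Theorem \ref{thm:conv} proves the linear and sub-linear rates for $k$ linear experts with no Pythagorean or convexity hypothesis. The basin does not shrink with the SNR or the dimension. The theorem also covers EM on a finite sample, without sample splitting.
\item[3)] Theorem \ref{thm:sharp} gives matching lower bounds on the rate and on the statistical error. It also shows that our condition on the router is necessary.
\end{itemize}

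\subsection{Related Work}

At a fixed true parameter with nonsingular Fisher information, local linear convergence of EM is classical \cite{DLR77}; see \cite{JX95} for MoE. These results do not say how the basin and the rate vary with the true parameter. The general non-asymptotic frameworks of \cite{BWY17,KKS21,FMS24,Mal26} take a contraction or convexity property as input.

Explicit results are available for mixtures of linear regressions, where the routing probabilities are constant. For $k$ components, Kwon and Caramanis \cite{KC20} prove local convergence when the \emph{smallest} distance between components is $\widetilde\Omega(k)$. For two symmetric components, Kwon, Ho and Caramanis \cite{KHC21} cover every SNR. In that model the worst-case estimation error is of order $(d/n)^{1/4}$ \cite{CYC14}, and a similar slowdown occurs in Gaussian mixtures \cite{DHK20}.

For MoE, Makkuva et al.\ \cite{MVKO19} recover the experts by a tensor method and then run EM on the router alone. They assume linearly independent unit-norm experts orthogonal to the router, and their EM analysis needs small noise. Candocia, Varma and Davenport \cite{CVD26} prove a global sub-linear rate for over-parameterized population gradient EM. Their inputs form widely separated Gaussian clusters, so the input nearly reveals the expert. Our guarantees are local, but they hold when neither the input nor the target reveals the expert.

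It is well known that input-dependent weights can help to identify a mixture \cite{HKS14}. Linear independence arguments have been used for the identifiability of MoE \cite{JT99}, and for the rates of maximum likelihood and least squares estimators at a fixed true parameter \cite{NNH23,NHR24}. Our argument is of this kind, but it is quantitative and uniform over the experts.

\section{Mixture of Experts}\label{sec:model}

We use the model of \cite{FMS24} with $k\ge2$ experts. Throughout, $|\cdot|$ is the Euclidean norm, also for concatenated vectors, and $\|\cdot\|_q$ is the $L^q$ norm.

\medskip\noindent\textbf{Data Generation Model:} The input is $x\sim\mathcal N(0,I_d)$. Under the parameter $\theta=(w,\beta)$, the latent label $z$ equals $i\in[k]$ with probability
\[
\pi_i(x;w)=\frac{e^{w_i\cdot x}}{\sum_j e^{w_j\cdot x}}.
\]
A common shift of the $w_i$ has no effect, so we always impose $\sum_iw_i=0$. Given $x$ and $z=i$, the target $y$ has density $\exp\{y\,\beta_i\cdot x-\psi(\beta_i\cdot x)\}$ with respect to a fixed measure. For \emph{linear experts}, $\psi(t)=t^2/2$ and $y=\beta_z\cdot x+\xi$ with independent noise $\xi\sim\mathcal N(0,1)$. For \emph{logistic experts}, $\psi(t)=\log(1+e^t)$ and $y\in\{0,1\}$.

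The data come from $\theta^*=(w^*,\beta^*)$. Fix $R\ge\max_i|w_i^*|$ and put
\[
D=\max_{i,j}|\beta_i^*-\beta_j^*|,\qquad s=\min(1,D).
\]
For a direction $\delta=(u,v)$, with router part $u$ and expert part $v$, let $|\delta|_s=s|u|+|v|$.

\medskip\noindent\textbf{The Router:} Call $w^*$ \emph{nondegenerate} if the $w_i^*$ are distinct and there are no nonconstant $f,g:[k]\to\R$ with
\[
\Cov_{z\sim\pi(x;w^*)}(f_z,g_z)=\sum_{a<b}\pi_a\pi_b\,(f_a-f_b)(g_a-g_b)=0\quad\text{for all }x.
\]
For every $k$ and $d$, almost every router is nondegenerate. Indeed, for almost every router the sums $w_a^*+w_b^*$, $a\le b$, are distinct. The functions $\pi_a\pi_b$ are then linearly independent, so $f_a=f_b$ whenever $g_a\ne g_b$. If $g$ is nonconstant, these pairs form a connected graph, and $f$ is constant.

For explicit constants we use
\[
\sigma=\min\Big\{1,\ \min_{|c|=1,\ \sum_ic_i=0}\Big|\sum_ic_iw_i^*\Big|\Big\},
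\]
which is positive exactly when the $w_i^*$ are affinely independent.

\medskip\noindent\textbf{Maximum Likelihood Loss:} The objective is $\cL(\theta)=-\E\log p_\theta(y|x)$, and the excess loss is $\cE(\theta)=\cL(\theta)-\cL(\theta^*)$.

\section{EM for Mixtures of Experts}

Let $r_i=P_\theta(z=i\,|\,x,y)$ be the responsibilities. EM iterates the map
\[
\theta\mapsto\theta^+=\argmin_\phi Q(\phi|\theta),\qquad Q(\phi|\theta)=-\E\sum_ir_i\log p_\phi(y,z=i|x).
\]
No norm constraint is imposed. The surrogate $Q(\cdot|\theta)$ is the sum of a convex function of the router and a convex function of the experts. It has the standard properties
\begin{equation}\label{eq:mm}
\nabla_\phi Q(\phi|\theta)\big|_{\phi=\theta}=\nabla\cL(\theta),\qquad \cL(\phi)-\cL(\theta)\le Q(\phi|\theta)-Q(\theta|\theta).
\end{equation}
Thus EM is a Mirror Descent step in $\theta$ whose mirror map $Q(\cdot|\theta)$ changes with the iterate. We work with this form, in which no projection appears.

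\emph{Sample EM} replaces $\E$ by the average over $n$ independent observations, the same ones at every step. The resulting functions $\hL$ and $\widehat Q$ also satisfy \eqref{eq:mm}.

\section{Main Result}

We consider three settings, each with a condition number $K\ge2$.
\begin{itemize}
\item[$S_1$.] The experts are linear and arbitrary, and $\sigma>0$. Put $K=ke^{R^2}/\sigma$.
\item[$S_2$.] The experts are linear and arbitrary, and the router is nondegenerate. Put $K=ke^{R^2}/\kappa$, where $\kappa\in(0,1]$ is given by Lemma \ref{lem:router} and depends only on the Gram matrix of $w^*$.
\item[$S_3$.] The experts are logistic, $\sigma>0$, and $|\beta_i^*|\le R$ and $\beta_i^*\perp w_j^*$ for all $i,j$. Put $K=ke^{R^2}/\sigma$.
\end{itemize}
For example, a router obtained by centering $k$ orthonormal vectors satisfies $S_1$ with $K=ek$. Setting $S_2$ allows $k$ to be much larger than $d$.

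\begin{theorem}[Fisher information]\label{thm:info}
There is an absolute constant $C$ such that, in each of $S_1$--$S_3$ and for every direction $\delta$,
\[
K^{-C}|\delta|_s\le\|\partial_\delta\log p_{\theta^*}(y|x)\|_2\le K^C|\delta|_s .
\]
\end{theorem}

\begin{proof}[Proof sketch]
For linear experts, the derivative of $\E[y|x]$ is a combination of the products $\pi_a\pi_b$ with polynomial coefficients. Differential operators of bounded order extract each coefficient. This controls $|u_a-u_b|\,|\beta_a^*-\beta_b^*|$ for all pairs. Every expert is at distance at least $D/2$ from one end of a diameter, so it controls $D|u|$. To control $v$ when $D$ is large, we replace $y$ by a bounded statistic that collapses the gaps between the experts' predictions. The full proof is in Appendix \ref{app:info}.
\end{proof}

\subsection{Convergence Guarantees}

\begin{theorem}[Convergence of EM]\label{thm:conv}
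Let $C$ be a sufficiently large absolute constant. In each of $S_1$--$S_3$, put
\[
\Lambda=K^C,\qquad \Gamma_t=e^{-t/\Lambda}+s\,e^{-s^2t/\Lambda},
\]
and suppose that $\eta:=|\theta^1-\theta^*|\le1/\Lambda$. Then the EM iterates are well defined, and the following hold.
\begin{itemize}
\item[1)] \textbf{Linear Rate.} For all $t\ge1$,
\[
|\beta^t-\beta^*|\le\Lambda\eta\,\Gamma_t,\qquad |w^t-w^*|\le\Lambda\eta\,e^{-s^2t/\Lambda},\qquad \cE(\theta^t)\le\Lambda\eta^2\,\Gamma_t^2 .
\]
\item[2)] \textbf{Sub-linear Rate, Uniform in the SNR.} For all $T\ge1$, $\cE(\theta^T)\le\Lambda^2\eta^2/T$.
\item[3)] \textbf{Finite Samples.} Let $n\ge2$ and $\varepsilon:=\sqrt{d/n}\,\log n\le1/\Lambda$. With probability at least $1-n^{-3}$, simultaneously for all such $\theta^1$, sample EM is well defined and satisfies
\[
|\theta^t-\theta^*|_s\le\Lambda(\eta\Gamma_t+\varepsilon),\qquad \cE(\theta^t)\le\Lambda(\eta\Gamma_t+\varepsilon)^2
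\]
for all $t\le T_n:=\lfloor1/(\Lambda\varepsilon^2)\rfloor$. If $s\ge\Lambda\varepsilon$, this holds for all $t$. In every case,
\[
|\beta^{T_n}-\beta^*|+s\,|w^{T_n}-w^*|\le3\Lambda\varepsilon .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:conv}. The next theorem, proved in Appendix \ref{app:sharp}, shows that the dependence on $s$, $T$, $d$ and $n$ is optimal apart from the factor $\log n$.

\begin{theorem}[Sharpness]\label{thm:sharp}
In parts 1) and 2), use the setting and notation of Theorem \ref{thm:conv}.
\begin{itemize}
\item[1)] \textbf{Rate.} If $0<s\le1/\Lambda$ and $\beta^1=\beta^*$, then $\cE(\theta^t)\ge\Lambda^{-1}\eta^2s^2e^{-\Lambda s^2t}$ for all $t$. In particular, if $T\ge\Lambda$ and $s^2=1/(\Lambda T)$, then $\cE(\theta^T)\ge\eta^2/(e\Lambda^2T)$.
\item[2)] \textbf{Statistical Error.} Let $d\ge2$ and $s>0$. For every estimator based on $n$ samples, there is a parameter within $1/\Lambda$ of $\theta^*$ at which the router error is at least $\Lambda^{-2}\min(1,\sqrt{d/n}/s)$ with probability at least $1/4$. The same holds for the expert error, with the bound $\Lambda^{-2}\min(1,\sqrt{d/n})$.
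\item[3)] \textbf{Router.} If the router is degenerate, there is no finite $\Lambda$ for which part 1) of Theorem \ref{thm:conv} holds for all linear experts $\beta^*$.
\end{itemize}
\end{theorem}

\subsection{Discussion of Main Result}

First, parts 1) and 2) of Theorem \ref{thm:conv} give both rates of \cite[Theorem 4.2]{FMS24} with neither of its two hypotheses. For linear experts the only condition on the model concerns the router, and it is necessary and sufficient. The unspecified constant $\alpha$ becomes $s^2$ up to a power of $K$.

Second, the least eigenvalue of $\nabla^2\cL(\theta^*)$ is of order $s^2$. Perturbing the Hessian would therefore certify convexity only in a ball that shrinks as $s\to0$. We show instead that $\langle\nabla\cL(\theta),\theta-\theta^*\rangle$ dominates $|\theta-\theta^*|_s^2$ in a fixed ball. This is a one-point condition in the spirit of star-convexity \cite{NP06}.

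Third, the router changes the statistical problem. With constant weights, two close components already force an error of order $(d/n)^{1/4}$. With a nondegenerate router, any $k$ experts are estimated at the parametric rate, using a stopping time that does not depend on them.

Finally, the result has limits. It is local, and it does not cover every exponential-family expert allowed in \cite{FMS24}. We have not optimized $C$ or the factor $e^{R^2}$. Some restriction on logistic experts is unavoidable. If $k=2$, $w_1=-w_2=a$ and $\beta_1=-\beta_2=2b$, then $2P(y=1|x)=1+\tanh(a\cdot x)\tanh(b\cdot x)$, whose Fisher information is singular at $a=b$.

\section{Special Cases of Weak and Separated Experts}

At either end of the SNR range, only one block of parameters needs a warm start. If $|\beta^*|\le1/(2\Lambda)$, then Theorem \ref{thm:conv} applies with $\beta^1=0$ and any router within $1/(2\Lambda)$ of $w^*$. If the experts are well separated, the router may instead start at zero.

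\begin{theorem}\label{thm:sep}
There is an absolute constant $C'$ with the following property. In $S_1$ or $S_2$, suppose that $\Delta:=\min_{i\ne j}|\beta_i^*-\beta_j^*|\ge K^{C'}$. If $|\beta^1-\beta^*|\le\Delta/K^{C'}$ and $\max_i|w_i^1|\le R+1$, then population EM enters the ball of Theorem \ref{thm:conv} within $O(\log\Delta)$ steps.
\end{theorem}

The proof, in Appendix \ref{app:sep}, follows the approach of \cite{KC20}: it bounds the weight given to wrong labels.

\section{Conclusion}

With a generic softmax router, the local guarantees for EM on linear experts depend on the diameter of the experts and not on their separation. This gives sharp convergence rates and nearly optimal estimation at every SNR. It remains open how to reach the basin from a random start for general $k$, and which rates hold for degenerate routers.

\appendix
\section*{Appendix}
\subsection*{Notations}

We write $a\lesssim b$ if $a\le K^Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. A quantity is \emph{small} if it is at most $K^{-C}$ for a suitably large absolute $C$. The exponent in $\Lambda$ is chosen last. Let $\cB_\rho$ be the ball of radius $\rho$ around $\theta^*$.

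For a direction $\delta=(u,v)$, put $U_i=u_i\cdot x$, $V_i=v_i\cdot x$, $\bar U=\max_i|U_i|$ and $\bar V=\max_i|V_i|$. At a parameter $\theta$, put
\[
e_i=y-\psi'(\beta_i\cdot x),\qquad J=\sum_i|r_i-\pi_i|,\qquad H^2=1+\sum_ir_ie_i^2,\qquad s_\theta=s+|\beta-\beta^*|.
\]
The subscripts in $\E_\pi$, $\Var_r$ and so on denote averages over the label. Both expert types have $0<\psi''\le1$ and $|\psi'''|\le1$. Gaussian tails justify every differentiation under an integral.

We use Gaussian hypercontractivity \cite[Chapter 5]{Jan97}: for $1\le q<\infty$, the $L^q$ and $L^2$ norms of a polynomial in $x$ agree up to factors that depend only on $q$ and the degree.

\section{Fisher Information of MoE}\label{app:info}

\subsection{Derivatives of the Log-Likelihood}

\begin{lemma}\label{lem:der}
Let $\theta,\phi\in\cB_1$. Under the law $P_\phi$,
\[
\|\partial_\delta\log p_\theta\|_4\lesssim s_\theta|u|+|v|,\qquad
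\|\partial_\delta^2\log p_\theta\|_4\lesssim(s_\theta|u|+|v|)\,|\delta| .
\]
Moreover, $H$ has sub-Gaussian norm $\lesssim1$, and $\partial_\delta\log p_\theta$ has sub-exponential norm $\lesssim|\delta|$. The implied constants depend only on $k$ and $R$.
\end{lemma}

\begin{proof}
Differentiation gives
\[
\partial_\delta\log p_\theta=\sum_i(r_i-\pi_i)U_i+\sum_ir_ie_iV_i,\qquad
\partial_\delta^2\log p_\theta=\Var_r(U+eV)-\Var_\pi(U)-\E_r[\psi''V^2].
\]
Hence
\begin{equation}\label{eq:pw}
|\partial_\delta\log p_\theta|\le J\bar U+H\bar V,\qquad
|\partial_\delta^2\log p_\theta|\le3J\bar U^2+2H\bar U\bar V+H^2\bar V^2 .
\end{equation}

For logistic experts $H^2\le2$. For linear experts, $r$ is the softmax of $a_i=w_i\cdot x-e_i^2/2$. Since the entropy of $r$ is at most $\log k$, we have $a_z\le\log\sum_ie^{a_i}\le\sum_ir_ia_i+\log k$. So for every $\theta$,
\begin{equation}\label{eq:H}
H^2\le1+e_z^2+4\max_i|w_i\cdot x|+2\log k .
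\end{equation}
Under $P_\phi$ we have $e_z=\xi+(\beta_z^\phi-\beta_z)\cdot x$. Thus $H$ has sub-Gaussian norm $\lesssim1$, however large $\beta^*$ is.

Let $l_i=y\,\beta_i\cdot x-\psi(\beta_i\cdot x)$. As $\tau$ runs over $[0,1]$, the softmax of $w_i\cdot x+\tau l_i$ moves from $\pi$ to $r$ with $\ell_1$ speed at most $\max_{i,j}|l_i-l_j|$. Since $\psi'$ is monotone,
\[
J\le\min\Big\{2,\ \max_{i,j}|(\beta_i-\beta_j)\cdot x|\cdot\max_i|e_i|\Big\}.
\]
If $D\le1$, then $|\beta_i-\beta_j|\le2s_\theta$ and $\max_i|e_i|$ has sub-Gaussian norm $\lesssim1$. If $D>1$, then $J\le2\le2s_\theta$. In both cases $\|J\|_8\lesssim s_\theta$. The $L^4$ bounds now follow from \eqref{eq:pw} and H\"older's inequality. The sub-exponential bound follows from \eqref{eq:pw} and $J\le2$.
\end{proof}

\subsection{Inequalities for the Router}

In the rest of Appendix \ref{app:info}, $\pi=\pi(x;w^*)$ and $Z=\sum_ie^{w_i^*\cdot x}$.

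\begin{lemma}\label{lem:coef}
Let $\sigma>0$ and $K=ke^{R^2}/\sigma$. Suppose that $G=\sum_{a\le b}\pi_a\pi_bP_{ab}$, where the $P_{ab}$ are polynomials of degree at most two. Then $\max_{a\le b}\|P_{ab}\|_2\lesssim\|G\|_1$.
\end{lemma}

\begin{proof}
By the definition of $\sigma$, there are vectors $q_i$ with $|q_i|\le1/\sigma$ and $q_i\cdot w_a^*=1_{i=a}-1/k$. Put $\nu_{ab}=w_a^*+w_b^*$ and $\mathsf T_i=\partial_{q_i}+2/k$, where the derivative is in $x$. Then
\[
\mathsf T_i(e^{\nu_{ab}\cdot x}P)=e^{\nu_{ab}\cdot x}(1_{i=a}+1_{i=b}+\partial_{q_i})P .
\]
For $j=1,2$, let $\chi_j$ be the polynomial of degree at most $8$ with $\chi_j(m)=1_{m=j}$ and $\chi_j'(m)=\chi_j''(m)=0$ for $m=0,1,2$. Since $\partial_{q_i}^3P_{ab}=0$, the operator $\chi_j(\mathsf T_i)$ fixes $e^{\nu_{ab}\cdot x}P_{ab}$ if $1_{i=a}+1_{i=b}=j$, and annihilates it otherwise.

Fix $a\le b$. Let $\Pi=\chi_1(\mathsf T_a)\chi_1(\mathsf T_b)$ if $a<b$, and $\Pi=\chi_2(\mathsf T_a)$ if $a=b$. Then $\Pi(Z^2G)=e^{\nu_{ab}\cdot x}P_{ab}$.

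The Gaussian adjoint of $\partial_q$ is $q\cdot x-\partial_q$. It sends $e^{-\nu\cdot x}P$ to $e^{-\nu\cdot x}(q\cdot x+q\cdot\nu-\partial_q)P$. On polynomials of bounded degree, both $\partial_q$ and multiplication by $q\cdot x$ have $L^2$ operator norm $O(|q|)$, as the Hermite basis shows. Therefore $\Pi^*(e^{-\nu_{ab}\cdot x}P_{ab})=e^{-\nu_{ab}\cdot x}\widetilde P$, where $\deg\widetilde P\le18$ and $\|\widetilde P\|_4\lesssim\|P_{ab}\|_2$. Also $\|Z^2e^{-\nu_{ab}\cdot x}\|_4\le k^2e^{32R^2}$. Hence
\[
\|P_{ab}\|_2^2=\E\big[\Pi(Z^2G)\,e^{-\nu_{ab}\cdot x}P_{ab}\big]
=\E\big[G\,Z^2e^{-\nu_{ab}\cdot x}\widetilde P\big]\lesssim\|G\|_2\|P_{ab}\|_2 .
\]
So $\|P_{ab}\|_2\lesssim\|G\|_2$, and then $\|G\|_4\le\sum\|P_{ab}\|_4\lesssim\|G\|_2$. H\"older's inequality $\|G\|_2^3\le\|G\|_1\|G\|_4^2$ now gives $\|G\|_2\lesssim\|G\|_1$.
\end{proof}

We will use two elementary facts. The first is that, for any numbers $\mu_i,\mu_i'$,
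\begin{equation}\label{eq:expand}
\Cov_\pi(U,\mu)+\E_\pi[\mu'V]=\sum_a\pi_a^2\mu_a'V_a+\sum_{a<b}\pi_a\pi_b\big[(U_a-U_b)(\mu_a-\mu_b)+\mu_a'V_a+\mu_b'V_b\big].
\end{equation}
The second is that, if $\sum_iu_i=0$ and $\diam\beta=\max_{a,b}|\beta_a-\beta_b|$, then
\begin{equation}\label{eq:diam}
|u|\diam\beta\le3\sqrt k\,m,\qquad\text{where } m=\max_{a,b}|u_a-u_b|\,|\beta_a-\beta_b| .
\end{equation}
To prove \eqref{eq:diam}, let $a,b$ realize the diameter. Each $\beta_i$ is at least half the diameter away from $\beta_a$ or from $\beta_b$, so $|u_i-u_a|\diam\beta\le3m$. Finally $|u|^2\le\sum_i|u_i-u_a|^2$.

\begin{lemma}\label{lem:router}
If the router is nondegenerate, there is $\kappa\in(0,1]$, depending only on its Gram matrix, such that for all $\beta$, $v$ and $u$ with $\sum_iu_i=0$,
\begin{equation}\label{eq:kappa}
\big\|\Cov_\pi(u_z\cdot x,\beta_z\cdot x)+\E_\pi[v_z\cdot x]\big\|_1\ge\kappa\,(|u|\diam\beta+|v|).
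\end{equation}
If $\sigma>0$, then \eqref{eq:kappa} holds with $\kappa=(ke^{R^2}/\sigma)^{-C}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $M$ be the function inside the norm.

\textbf{Part a): $\sigma>0$.} Apply Lemma \ref{lem:coef} to \eqref{eq:expand} with $\mu_i=\beta_i\cdot x$ and $\mu_i'=1$. The diagonal coefficients give $|v_a|\lesssim\|M\|_1$. Since $\|(p\cdot x)(q\cdot x)\|_2\ge|p||q|$, the other coefficients then give $|u_a-u_b||\beta_a-\beta_b|\lesssim\|M\|_1$. Now use \eqref{eq:diam}.

\textbf{Part b): Nondegenerate routers.} At most $4k$ vectors are involved. By rotation invariance, it suffices to treat one isometric copy of the router in $\R^{4k}$. By homogeneity and translation of $\beta$, we may write
\[
M=\tau\Cov_\pi(u_z\cdot x,\beta_z\cdot x)+\E_\pi[v_z\cdot x],
\]
with $|u|=\diam\beta=1$, $\sum_i\beta_i=0$, $\tau\ge0$ and $\tau+|v|=1$. These parameters form a compact set, so it is enough to show that $M\not\equiv0$.

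Suppose $M\equiv0$. Expand $Z^2M$ as a sum of distinct exponentials $e^{\nu\cdot x}$, each multiplied by a quadratic form plus a linear form. Distinct exponentials are linearly independent over the polynomials, so all of these forms vanish. The linear forms give $Z\sum_ie^{w_i^*\cdot x}v_i\cdot x\equiv0$. The $w_i^*$ are distinct, so $v=0$ and $\tau=1$. Evaluating the quadratic forms at a second point $x'$ gives
\[
\Cov_{\pi(x)}(u_z\cdot x',\beta_z\cdot x')=0\quad\text{for all }x,x'.
\]
For generic $x'$, both arguments are nonconstant functions of $z$. This contradicts nondegeneracy.
\end{proof}

\subsection{Proof of Theorem \ref{thm:info}}

The upper bound is Lemma \ref{lem:der}. For the lower bound, write $S=\partial_\delta\log p_{\theta^*}=S_u+S_v$, split according to the two blocks. Put $\mu_i=\psi'(\beta_i^*\cdot x)$ and $\mu_i'=\psi''(\beta_i^*\cdot x)$. We have $\E[S|x]=0$, and differentiating $\E_\theta[y|x]$ gives
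\[
M(x):=\E[yS|x]=\Cov_\pi(U,\mu)+\E_\pi[\mu'V].
\]

\textbf{Part a): Linear experts.} In both $S_1$ and $S_2$, \eqref{eq:kappa} holds with $\kappa\gtrsim1$. Since $\E\Var(y|x)\le1+kD^2$, the Cauchy--Schwarz inequality gives
\[
\kappa D|u|\le\|M\|_1\le\sqrt{1+kD^2}\,\|S\|_2 .
\]
Hence $s|u|\lesssim\|S\|_2$. Lemma \ref{lem:der} gives $\|S_u\|_2\lesssim s|u|$, so also $\|S_v\|_2\lesssim\|S\|_2$.

It remains to prove $|v|\lesssim\|S_v\|_2$. Let
\[
L=\sqrt{2/\kappa},\qquad I_x=\bigcup_i[\mu_i-L,\mu_i+L],\qquad h(x,y)=\int_{-\infty}^y1_{I_x}(t)\,dt\in[0,2kL].
\]
Gaussian integration by parts in $\xi$ yields
\[
\E[hS_v|x]=\sum_i\pi_iV_i\,\E_\xi[\xi\,h(x,\mu_i+\xi)]=\sum_i\pi_iV_i\,P_\xi(\mu_i+\xi\in I_x).
\]
Each of these probabilities is at least $1-L^{-2}$, and $\E\bar V\le|v|$. So \eqref{eq:kappa} with $u=0$ gives
\[
\kappa|v|\le\|\E_\pi V\|_1\le2kL\|S_v\|_2+\tfrac\kappa2|v| .
\]
This proves the bound.

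\textbf{Part b): Logistic experts.} Here $\|M\|_2\le\|S\|_2$ because $|y|\le1$. Condition on the component of $x$ orthogonal to the span of the $w_i^*$. Then $\mu_i$ and $\mu_i'$ are constants, and the coefficients in \eqref{eq:expand} are affine in the remaining component. Apply Lemma \ref{lem:coef} in that span, square, and integrate. This gives
\[
\|\mu_a'V_a\|_2\lesssim\|S\|_2,\qquad\|(U_a-U_b)(\mu_a-\mu_b)\|_2\lesssim\|S\|_2 .
\]
Let $\omega=\frac14e^{-\max_i|\beta_i^*\cdot x|}$. Then $\mu_a'\ge\omega$ and $|\mu_a-\mu_b|\ge\omega|(\beta_a^*-\beta_b^*)\cdot x|$, while $\|1/\omega\|_2^2\le32ke^{2R^2}$. Every polynomial $P$ of degree at most two satisfies $\|P\|_2\lesssim\|P\|_1\lesssim\|\omega P\|_2$. Hence $|v_a|$ and $|u_a-u_b||\beta_a^*-\beta_b^*|$ are $\lesssim\|S\|_2$, and \eqref{eq:diam} completes the proof. \qed

\section{Convergence of EM}\label{app:conv}

Write $\theta-\theta^*=\delta=(u,v)$ and $N=|\delta|_s$. Note that $s|\delta|\le N\le2|\delta|$.

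\subsection{The Population Loss}

\begin{lemma}\label{lem:pop}
On $\cB_1$, with constants that depend only on $k$ and $R$,
\[
|\nabla_\beta\cL|\lesssim N,\qquad|\nabla_w\cL|\lesssim(s+|v|)N,\qquad\cE\lesssim N^2 .
\]
If $|\delta|$ is small, then also $\langle\nabla\cL(\theta),\delta\rangle\gtrsim N^2$ and $\cE(\theta)\gtrsim N^2$.
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$, let $\E_\tau$ be the expectation under $\theta^*+\tau\delta$, and let $S_\tau=\partial_\delta\log p_{\theta^*+\tau\delta}$. We have $(s+|v|)|u|+|v|\le2N$. So Lemma \ref{lem:der} gives, under every law on this segment,
\[
\|S_\tau\|_4\lesssim N,\qquad\|S_\tau-S_0\|_4\lesssim N|\delta| .
\]
Scores have mean zero under their own law, and $\frac{d}{d\tau}\E_\tau G=\E_\tau[GS_\tau]$ for a fixed function $G$. Thus, for every direction $\delta'$,
\[
\langle\nabla\cL(\theta),\delta'\rangle=(\E_1-\E_0)\,\partial_{\delta'}\log p_\theta=\int_0^1\E_\tau[S_\tau\,\partial_{\delta'}\log p_\theta]\,d\tau .
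\]
The two gradient bounds follow from Lemma \ref{lem:der}.

Now take $\delta'=\delta$. We have $|\E_\tau[S_\tau S_1]-\E_\tau S_0^2|\lesssim N^2|\delta|$. Also $|\E_\tau S_0^2-\E_0S_0^2|\le\int_0^\tau\E_t|S_0^2S_t|\,dt\lesssim N^3$. Therefore
\[
\big|\langle\nabla\cL(\theta),\delta\rangle-\E_0S_0^2\big|\lesssim N^2|\delta| .
\]
Theorem \ref{thm:info} gives $\E_0S_0^2\gtrsim N^2$, which dominates the error when $|\delta|$ is small. Integrating along the segment gives both bounds on $\cE$.
\end{proof}

\subsection{Concentration}

The second derivative of $Q(\cdot|\theta)$ at $\phi$, in a direction $\delta'=(u',v')$, is the expectation of
\[
B_{\theta,\phi,\delta'}=\Var_{\pi(x;w^\phi)}(U')+\sum_ir_i\,\psi''(\beta_i^\phi\cdot x)V_i'^2\ \le\ \sum_i(U_i'^2+V_i'^2).
\]
We have $\sum_i|\partial_{\delta''}r_i|\le2(\bar U''+H\bar V'')$. So the derivative of $B$ with respect to $\theta$ or $\phi$, in a direction $\delta''$, is bounded by an absolute constant times
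\begin{equation}\label{eq:Blip}
(\bar U'^2+\bar V'^2)(\bar U''+H\bar V'').
\end{equation}

\begin{lemma}\label{lem:conc}
Let $n\ge2$, let $\varepsilon=\sqrt{d/n}\log n$ be small, and let $\E_n$ be the sample average. With probability at least $1-n^{-3}$,
\[
|(\E_n-\E)G|\lesssim\varepsilon\|G\|_2+\varepsilon^2
\]
for all $G$ of the form $\partial_{\delta'}\log p_\theta$, $B_{\theta,\phi,\delta'}$ or $\sum_i(U_i'^2+V_i'^2)$, where $\theta,\phi\in\cB_1$ and $|\delta'|\le1$.
\end{lemma}

\begin{proof}
There is $b\lesssim1$ with $\E e^{|G|/b}\le2$ for all such $G$. Put $\tau=4b\log n$, so that $P(|G|>\tau)\le2n^{-4}$. Splitting at $\tau$ and applying Cauchy--Schwarz gives, for integers $j\ge2$,
\[
\E|G|^j\le\tau^{j-2}\|G\|_2^2+2\,j!\,(2b)^jn^{-2}\le\frac{j!}2\,\tau^{j-2}\nu,\qquad\nu=\|G\|_2^2+\frac{16b^2}{n^2}.
\]
Under this moment condition, Bernstein's inequality \cite[Theorem 2.10]{BLM13} gives $|(\E_n-\E)G|\le\sqrt{2\nu t/n}+\tau t/n$ with probability at least $1-2e^{-t}$. The index set has dimension at most $6kd$. Taking $t$ to be a large multiple of $kd\log n$ proves the claim on an $n^{-8}$-net, with failure probability at most $n^{-4}$.

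By \eqref{eq:pw}, \eqref{eq:H} and \eqref{eq:Blip}, the functions $G$ are Lipschitz in their indices with a common constant $W\lesssim(1+|x|+|\xi|)^4$. Here $\xi=0$ for logistic experts. We have $\|W\|_2\lesssim d^2\le n^2$, and $\E_nW\le n^4\E W$ with probability at least $1-n^{-4}$. Moving to the nearest net point therefore changes $\E_nG$, $\E G$ and $\|G\|_2$ by $\lesssim n^{-2}\lesssim\varepsilon^2$.
\end{proof}

From now on we work on this event. Population EM is included as the case $\varepsilon=0$, $\hL=\cL$. Lemmas \ref{lem:der} and \ref{lem:conc} give, on $\cB_1$,
\begin{equation}\label{eq:dev}
|\nabla_\beta(\hL-\cL)|\lesssim\varepsilon,\qquad|\nabla_w(\hL-\cL)|\lesssim\varepsilon(s+|v|+\varepsilon).
\end{equation}
As in the localization method of \cite{DHK20}, the point is that the noise in the slow block shrinks together with the signal.

\subsection{One Step of EM}

\begin{lemma}\label{lem:step}
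There are $\rho,c\in(0,1]$ and $A_0,A\ge1$, all $\asymp1$, such that the following hold for $\varepsilon\le\rho$ and $\theta\in\cB_\rho$. Put $F=\hL-\hL(\theta^*)+A_0\varepsilon^2$ and $\bar N=N+\varepsilon$.
\begin{itemize}
\item[a)] $F(\theta)\asymp\bar N^2$.
\item[b)] The update $\theta^+$ exists and is unique. It satisfies $|\beta^+-\beta|\lesssim\bar N$ and $|w^+-w|\lesssim(s+\bar N)\bar N$.
\item[c)] $F(\theta^+)\le F(\theta)$. If $N\ge A\varepsilon$, then $F(\theta^+)\le e^{-2cs^2}F(\theta)$. If $N\ge A(\varepsilon+s|u|)$, then $F(\theta^+)\le e^{-2c}F(\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Part a).} By \eqref{eq:dev}, $|\langle\nabla(\hL-\cL),\delta\rangle|\lesssim\varepsilon N+\varepsilon^2$ on the segment from $\theta^*$ to $\theta$. Integrate this bound. Then use $\cE\asymp N^2$ and Young's inequality, and take $A_0$ large.

\textbf{Part b).} We first show that $\nabla^2Q(\cdot|\theta^*)\gtrsim I$ at $\theta^*$. In the expert block, the quadratic form is $\E(e_zV_z')^2$. By Jensen's inequality and Theorem \ref{thm:info}, it is at least $\|S_{v'}\|_2^2\gtrsim|v'|^2$. In the router block, we use $\E(\pi_a\pi_b)^{-1}\le k^2e^{8R^2}$ and Cauchy--Schwarz:
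\[
\sum_{a<b}\E[\pi_a\pi_b(U_a'-U_b')^2]\ge\sum_{a<b}\frac{(\E|U_a'-U_b'|)^2}{k^2e^{8R^2}}\gtrsim|u'|^2 .
\]
By \eqref{eq:Blip} and Lemma \ref{lem:conc}, there are therefore $\rho',\gamma\gtrsim1$ such that $\widehat Q(\cdot|\theta)$ is $\gamma$-strongly convex on $\cB_{2\rho'}$ for all $\theta\in\cB_{\rho'}$.

Lemma \ref{lem:pop} and \eqref{eq:dev} give
\begin{equation}\label{eq:grad}
|\nabla_\beta\hL|\lesssim\bar N,\qquad|\nabla_w\hL|\lesssim(s+\bar N)\bar N .
\end{equation}
For small $\rho$, both are less than $\gamma\rho'/2$. Suppose that a convex function is $\gamma$-strongly convex within distance $\rho'$ of a point, and that its gradient there has norm $g<\gamma\rho'/2$. Then it has a unique global minimizer, which lies within $2g/\gamma$ of that point. Apply this to each block of $\widehat Q(\cdot|\theta)$, using \eqref{eq:mm}.

\textbf{Part c).} By Lemma \ref{lem:conc}, $\nabla^2\widehat Q(\cdot|\theta)\preceq2I$ everywhere. So \eqref{eq:mm} gives
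\[
F(\theta^+)\le F(\theta)-\tfrac14|\nabla\hL(\theta)|^2 .
\]
If $N=\varepsilon=0$, then $F(\theta)=0$ and all claims hold. Otherwise, suppose that $N\ge A\varepsilon$. Then $F(\theta)\lesssim N^2$. For large $A$, Lemma \ref{lem:pop} and the estimate in part a) give $\langle\nabla\hL,\delta\rangle\ge c_1N^2$, where $c_1\gtrsim1$ does not depend on $A$ or $\rho$. Since $s|\delta|\le N$, we obtain $|\nabla\hL|\ge c_1sN$. This is the first contraction.

If in addition $N\ge As|u|$, then \eqref{eq:grad} gives $|\langle\nabla_w\hL,u\rangle|\lesssim(A^{-1}+\rho)N^2$. This is at most $c_1N^2/2$ for large $A$ and small $\rho$. Hence $\langle\nabla_\beta\hL,v\rangle\ge c_1N^2/2$, and so $|\nabla\hL|\ge c_1N/2$. This is the second contraction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}

Let $t_0\le\infty$ be the first time at which $N_t<A(\varepsilon+s|u^t|)$. We will use the inequality
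\begin{equation}\label{eq:min}
\min(s,e^{-ct})\lesssim s\,e^{-cs^2t/2}.
\end{equation}
It is clear if $s^2t\le1$. Otherwise, multiply $e^{-ct/2}\le2/(ct)\le2s/c$ by $e^{-ct/2}\le e^{-cs^2t/2}$.

\textbf{Part a): The fast phase.} Let $t\le t_0$, and suppose that $\theta^1,\dots,\theta^t\in\cB_\rho$. Lemma \ref{lem:step} gives
\begin{equation}\label{eq:fast}
\bar N_j\lesssim(\eta+\varepsilon)e^{-cj}\qquad(j\le t).
\end{equation}
Summing the step lengths gives $|\theta^{t+1}-\theta^*|\lesssim\eta+\varepsilon$. This is at most $\rho$, because $\eta$ and $\varepsilon$ are small. By induction, \eqref{eq:fast} and $|u^t|\lesssim\eta+\varepsilon$ hold for all $t\le t_0$.

\textbf{Part b): The slow phase.} Suppose that $t_0<\infty$. By the definition of $t_0$ and by part a), $\bar N_{t_0}\lesssim\eta\min(s,e^{-ct_0})+\varepsilon$. While the iterates stay in $\cB_\rho$, the potential $F$ contracts by $e^{-2cs^2}$ per step until $N<A\varepsilon$. From then on $F\lesssim\varepsilon^2$, by monotonicity. With \eqref{eq:min}, this gives
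\begin{equation}\label{eq:slow}
\bar N_t\lesssim\eta\,s\,e^{-cs^2t/2}+\varepsilon
\end{equation}
for all $t\ge t_0$ before the first exit from $\cB_\rho$.

It remains to rule out that exit. Suppose first that $s\ge A'\varepsilon$, where $A'\ge1$ will be chosen. Then $s>0$, since $s=\varepsilon=0$ would force $t_0=\infty$. By \eqref{eq:slow},
\[
|\theta^t-\theta^*|\le N_t/s\lesssim\eta+1/A',
\]
and the next step has length $\lesssim\eta+\varepsilon$. So we can fix $A'\lesssim1$ such that, for small $\eta$ and $\varepsilon$, the iterates never leave $\cB_\rho$.

Suppose instead that $s<A'\varepsilon$. Then \eqref{eq:slow} gives $\bar N_t\lesssim\varepsilon$. By Lemma \ref{lem:step}b), $|v^{t+1}|\lesssim\varepsilon$, and the router moves by $\lesssim\varepsilon^2$ per step. Thus $|\theta^{t+1}-\theta^*|\lesssim\eta+\varepsilon+t\varepsilon^2$. This is at most $\rho$ for $t\le1/(\Lambda\varepsilon^2)$.

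\textbf{Part c): The stated bounds.} The bounds on $|\theta^t-\theta^*|_s$ follow from \eqref{eq:fast} and \eqref{eq:slow}. The bounds on the loss follow from $\cE\lesssim N^2$.

Now let $\varepsilon=0$. For $t\le t_0$ we have $s|u^t|\lesssim\eta\min(s,e^{-ct})$. Together with \eqref{eq:min} and \eqref{eq:slow}, this gives $|u^t|\lesssim\eta e^{-cs^2t/2}$ for all $t$ when $s>0$. When $s=0$, the same bound is in part a). This proves claim 1).

Since $ae^{-2aT/\Lambda}\le\Lambda/(2eT)$ for all $a\ge0$, we have $\Gamma_T^2\le\Lambda/T$. This proves claim 2). Finally, $T_n\ge1/(2\Lambda\varepsilon^2)$, so $\eta\Gamma_{T_n}\le\sqrt2\,\varepsilon$. This completes claim 3). \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\textbf{Part 1): Rate.} We may assume $\eta>0$. All iterates lie in $\cB_\rho$, and $N_1=s\eta$. Monotonicity of $\cE$ gives $N_t\lesssim s$. Lemma \ref{lem:step}b) then gives $|u^{t+1}-u^t|\lesssim sN_t$.

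Put $G_t=\cE(\theta^t)/(s|u^t|)^2$. There is $A_1\lesssim1$ such that $N_t\le As|u^t|$ implies $G_t\le A_1$. In particular $G_1\le A_1$. We show by induction that $u^t\ne0$ and $G_t\le4A_1$.

If this holds at time $t$, then $N_t\lesssim s|u^t|$. So there is $A_2\lesssim1$, independent of $t$, with
\[
|u^{t+1}|\ge(1-A_2s^2)\,|u^t| .
\]
Since $s$ is small, $1-A_2s^2\ge\max(e^{-c},1/2)$. If $N_t\le As|u^t|$, then $G_{t+1}\le4G_t\le4A_1$. Otherwise $\cE$ contracts by $e^{-2c}$, and $G_{t+1}\le G_t$. This closes the induction. Hence
\[
\cE(\theta^t)\gtrsim s^2|u^t|^2\ge s^2\eta^2(1-A_2s^2)^{2t}\ge s^2\eta^2e^{-4A_2s^2t}.
\]

\textbf{Part 2): Statistical error.} Let $a=\Lambda^{-1}\min(1,\sqrt{d/n}/s)$. In a $d$-dimensional subspace of router directions, choose $2^d$ points of norm at most $a$ at mutual distance at least $a/2$. Add them to $\theta^*$.

The upper bound in Lemma \ref{lem:pop} holds for any true parameter. So the divergence between any two of these models is $\lesssim s^2a^2$. For $n$ samples it is at most $(d\log2)/4$, by the choice of $\Lambda$. By Fano's inequality, every test among these models has average error probability at least
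\[
1-\frac{(d\log2)/4+\log2}{d\log2}\ge\frac14 .
\]
An estimate with error below $a/4$ identifies the model, which proves the router bound. For the experts, repeat the argument with expert directions and $a=\Lambda^{-1}\min(1,\sqrt{d/n})$.

\textbf{Part 3): Degenerate routers.} By the implicit function theorem, the EM map has Jacobian $\mathsf M=I-I_c^{-1}I_o$ at $\theta^*$ \cite{DLR77}. Here $I_o$ is the Fisher information, and $I_c=\nabla^2Q(\theta^*|\theta^*)\succ0$. For linear experts, $I_c$ does not depend on $\beta^*$. If part 1) of Theorem \ref{thm:conv} held, letting $\eta\to0$ would give
\begin{equation}\label{eq:lin}
|\mathsf M^{t-1}\delta|_s\le2\Lambda|\delta|\,\Gamma_t\quad\text{for all }\delta\text{ and }t .
\end{equation}
Fix a unit vector $q\in\R^d$.

Suppose first that two router vectors coincide, say $w_1^*=w_2^*$. Take $\beta^*=0$, $u=0$ and $v=(q,-q,0,\dots,0)$. The score $y(\pi_1-\pi_2)\,q\cdot x$ vanishes, so $\mathsf M\delta=\delta$. This contradicts \eqref{eq:lin}.

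Otherwise, there are nonconstant $f,g$ with $\Cov_\pi(f,g)\equiv0$. Normalize them so that $\sum_if_i=0$ and $\max g-\min g=1$. Take $\beta_i^*=sg_iq$, $u_i=f_iq$ and $v=0$. Let $l_i=sg_iy\,q\cdot x-(sg_i\,q\cdot x)^2/2$. Taylor expansion of the softmax gives
\[
S=\sum_i(r_i-\pi_i)U_i=\Cov_\pi(U,l)+O\big(\bar U\max_il_i^2\big).
\]
The term of order $s$ is $sy(q\cdot x)^2\Cov_\pi(f,g)=0$, so $\|S\|_2=O(s^2)$ as $s\to0$. The matrix $\mathsf M$ is self-adjoint for the inner product defined by $I_c$. Its Rayleigh quotient at $\delta$ shows that it has an eigenvalue at least $1-O(s^4)$. But \eqref{eq:lin} bounds its spectral radius by $e^{-s^2/\Lambda}$. These two bounds are incompatible as $s\to0$. \qed

\section{Proof of Theorem \ref{thm:sep}}\label{app:sep}

Let $\theta=\theta^*+(u,v)$ satisfy the hypotheses on $\theta^1$. Put
\[
\zeta=\frac{1+|v|}{\Delta}\le2K^{-C'},\qquad H'=H+|\xi|+\bar V,\qquad m(x)=\min_{i\ne j}|(\beta_i^*-\beta_j^*)\cdot x| .
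\]
By \eqref{eq:H}, $\|H'\|_4\lesssim1+|v|$. For every $i$ we have $\sqrt{r_i}\,|y-\beta_i^*\cdot x|\le H+\bar V$. For $i\ne z$, this gives $\sqrt{r_i}\,m\le H'$. Also $P(m\le h)\le k^2h/\Delta$ for $h>0$. Taking $h^3=\Delta(1+|v|)^2$, we obtain
\[
\E(1-r_z)\lesssim\frac h\Delta+\frac{(1+|v|)^2}{h^2}\lesssim\zeta^{2/3}.
\]

The gradient of $Q(\cdot|\theta)$ at $\theta^*$ has router blocks $\E[(1_{z=i}-r_i)x]$ and expert blocks $\E[(1_{z=i}-r_i)(y-\beta_i^*\cdot x)x]$. We have
\[
|1_{z=i}-r_i|\le1-r_z,\qquad|(1_{z=i}-r_i)(y-\beta_i^*\cdot x)|\le\sqrt{1-r_z}\,H' .
\]
Test the blocks against unit vectors and apply H\"older's inequality. Their norms are $\lesssim\zeta^{1/3}$ and $\lesssim\zeta^{1/3}(1+|v|)$, respectively.

Likewise, the expert Hessians $\E[r_ixx^\top]$ differ from $\E[1_{z=i}xx^\top]\gtrsim I$ by $\lesssim\zeta^{1/3}$ in operator norm. The router Hessian does not depend on $\theta$, and it is $\gtrsim I$ near $w^*$ by the proof of Lemma \ref{lem:step}b). So for large $C'$,
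\[
|u^+|\le\frac1{2\Lambda},\qquad|v^+|\le\frac{1+|v|}{4\Lambda}\le\max\Big\{\frac{|v|}2,\frac1{2\Lambda}\Big\}.
\]
The hypotheses therefore hold again at $\theta^+$. After $O(\log\Delta)$ steps, $|\theta^t-\theta^*|\le1/\Lambda$. \qed

\end{document}
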